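# Sharp Oracle Inequalities with a Fixed Bias Factor for Arbitrarily Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Let $X\sim N_n(\theta,V)$, where $V$ is known and has positive diagonal entries $\sigma_i^2$. Thresholding ignores the correlations, and pays roughly the smaller of $\theta_i^2$ and $2\sigma_i^2\log n$ for co-ordinate $i$. We ask how far the factor $2\log n$ can be reduced by using the correlations, if the terms $\theta_i^2$ may be inflated by a fixed factor $b>1$. The answer is given to within $o(\log n)$, uniformly over all such $V$, by an explicit packing formula. No condition on eigenvalues, stationarity or decay of correlations is needed, but the optimal estimator is obtained non-constructively. For the minimax ratio studied by Johnstone and Silverman, we remove both conditions from their lower bound and obtain two-sided bounds for every $V$. These bounds need not meet. They do meet in large balanced random effects layouts, where only the largest variance component matters.

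*Keywords*: CORRELATED NOISE; MINIMAX ESTIMATION; ORACLE INEQUALITY; SPARSITY; THRESHOLDING; VARIANCE COMPONENTS

## 1. INTRODUCTION

### 1.1. *Thresholding in Correlated Noise*

Suppose that we observe $X=\theta+z$, with $z\sim N_n(0,V)$. Throughout, $V$ is known and $\sigma_i^2=V_{ii}>0$. Put $\tau_i^2=\operatorname{var}(z_i\mid z_j,\,j\ne i)$, and let $\overline{\sigma^2}$ and $\overline{\tau^2}$ be the averages of these variances. Motivated by wavelet transforms of stationary noise, Johnstone and Silverman (1997) compared estimators with an oracle that keeps or kills each co-ordinate. They studied the minimax ratio

$$\mathcal R(V)=\inf_{\hat\theta}\sup_\theta\frac{E\|\hat\theta-\theta\|^2}{\overline{\sigma^2}+\sum_i(\theta_i^2\wedge\sigma_i^2)}$$

and proved that

$$\{1-o(1)\}\,(\overline{\tau^2}/\overline{\sigma^2})\,2\log n\le\mathcal R(V)\le1+2\log n.\tag{1}$$

Their lower bound assumes a reverse Hölder inequality for the variances and boundedness of $\overline{\sigma^2}/\overline{\tau^2}$. They conjectured that these conditions could be weakened.

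### 1.2. *What Are the Correlations Worth?*

The upper bound in (1) is attained by soft thresholding at $\sigma_i\sqrt{2\log n}$. The univariate risk bounds of Donoho and Johnstone (1994) show that this rule in fact satisfies

$$E\|\hat\theta-\theta\|^2\le\overline{\sigma^2}+\sum_i\{\theta_i^2\wedge(1+2\log n)\sigma_i^2\}.\tag{2}$$

Thus the logarithm is paid only on the co-ordinates that are kept.

An estimator that knows $V$ can try to predict the noise in one co-ordinate from the others. Small signals in those other co-ordinates then leak into the prediction, so a saving in the logarithmic term has a cost in bias. To measure the exchange, let $\lambda_b(V)$ be the infimum of those $\lambda$ for which some estimator satisfies

$$E\|\hat\theta-\theta\|^2\le\lambda\overline{\sigma^2}+\sum_i(b\,\theta_i^2\wedge\lambda\sigma_i^2)\qquad\text{for all }\theta\in\mathbb R^n.\tag{3}$$

We determine $\lambda_b(V)$ to within $o(\log n)$, for every fixed $b>1$ and every $V$.

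### 1.3. *Outline of the Paper*

Section 2 states the results and Section 3 gives examples. Section 4 reduces the upper bound to an inequality for Gaussian residuals, and Section 5 proves the lower bound. Section 6 discusses limitations and the origins of the methods. The residual inequality is proved in Appendix A.

The closest earlier work concerns structured covariances. Kotekal and Gao (2023) found minimax rates, up to constant factors, for sparse estimation under equicorrelation. Cavalier and Reiß (2014) treated independent errors with unequal variances, and Su and Candès (2016) obtained sharp constants for regression with independent Gaussian designs. Hall and Jin (2010) showed that conditional variances govern sparse detection when correlations decay. Jin *et al.* (2014) showed that small clusters govern Hamming error when the Gram matrix is sparse. Chhor *et al.* (2022) discuss the difficulty of a general covariance in the related testing problem.

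## 2. THE SHARP CONSTANT

### 2.1. *Basic Definitions and Notation*

Write $L=\log n$, $\mu_i=\sigma_i^2$ and $\mu(T)=\sum_{i\in T}\mu_i$. Let $e_i$ be the $i$th unit vector, let $I_T$ be the projection on the co-ordinates in $T$, and put $u_T=I_Tu$. The ellipsoid

$$\mathcal E=\{V^{1/2}x:\|x\|\le1\}$$

consists of the vectors $\operatorname{cov}(z,W)$ with $\operatorname{var}(W)\le1$. We think of $W$ as a factor, and of $u\in\mathcal E$ as its vector of loadings. For non-empty $T$ define

$$\kappa_b(T)=\max_{u\in\mathcal E}\frac{\|u_T\|^2-(b-1)\|u_{T^c}\|^2}{\mu(T)}.\tag{4}$$

This is the share of the variance in $T$ that one factor can explain, after a charge for the variance that it explains elsewhere.

Since $|u_i|\le\sigma_i$ on $\mathcal E$, we have $0\le\kappa_b(T)\le1$. Since $\tau_ie_i\in\mathcal E$, we have $\kappa_b(\{i\})\ge\tau_i^2/\sigma_i^2$. The product $\kappa_b(T)\mu(T)$ is the positive part of the largest eigenvalue of $V^{1/2}\{bI_T-(b-1)I\}V^{1/2}$. For invertible $V$ it follows that

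$$bI_T\preceq(b-1)I+\kappa_b(T)\mu(T)V^{-1}.\tag{5}$$

Finally, maximizing over all families of disjoint non-empty sets, define

$$\Lambda_b(V)=\max_{T_1,\dots,T_m}\ 2\log\Big\{\sum_k\mu(T_k)\big/\overline{\sigma^2}\Big\}\ \min_k\kappa_b(T_k).\tag{6}$$

This quantity lies between $0$ and $2L$.

### 2.2. *Main Theorem*

**Theorem 1.** For each fixed $b>1$,

$$\sup_V\frac{|\lambda_b(V)-\Lambda_b(V)|}{\log n}\to0\qquad\text{as }n\to\infty.$$

The supremum is over all $n\times n$ covariance matrices with positive diagonal.

The theorem identifies the noise for which thresholding cannot be improved. With $\rho_i=u_i/\sigma_i$, definition (4) reads

$$1-\kappa_b(T)=\min_{u\in\mathcal E}\frac{\sum_{i\in T}\sigma_i^2(1-\rho_i^2)+(b-1)\sum_{i\notin T}\sigma_i^2\rho_i^2}{\mu(T)}.\tag{7}$$

Hence $\lambda_b\sim2\log n$ if and only if a share $n^{-o(1)}$ of the total variance lies in disjoint sets for which (7) tends uniformly to $0$. Each such set is driven almost entirely by a factor that loads on almost nothing else. This condition is the same for every fixed $b>1$.

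The lower bound holds in a stronger form, in which $b$ may grow with $n$.

**Theorem 2.** Let $b_0>1$ and $0<\epsilon<1$. The following holds for all $n\ge n_0(b_0,\epsilon)$, all $V$ and all $b\ge b_0$. If disjoint sets $T_k$ satisfy $\kappa_b(T_k)\ge\kappa\ge L^{-2}$ and $h=\sum_k\mu(T_k)/\overline{\sigma^2}\ge n^\epsilon$, then

$$\lambda_b(V)\ge(1-\epsilon)\,2\kappa\log h.$$

A family that violates either size condition contributes at most $2\epsilon L$ to (6). Therefore $\lambda_b\ge\Lambda_b-o(L)$, uniformly in $V$ and $b\ge b_0$.

### 2.3. *Consequences for the Minimax Ratio*

**Corollary 1.** For each fixed $b>1$, uniformly in $V$,

$$\Lambda_{3L}(V)-o(L)\le\mathcal R(V)\le\Lambda_b(V)+o(L).\tag{8}$$

Moreover, the lower bound in (1) holds uniformly in $V$, with no further conditions.

*Proof.* Since $\mathcal R<3L$, the definitions give $\lambda_{3L}\le\mathcal R\le b\vee\lambda_b$. This proves (8).

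Now put $c=\overline{\tau^2}/\overline{\sigma^2}$. Every estimator has maximum risk at least $\operatorname{tr}(V)$, so $\mathcal R\ge n/(n+1)$. This is enough if $c\le1/(2L)$. Otherwise apply theorem 2, with $b=3L$, to the singletons with $\tau_i^2\ge(1-\epsilon)c\sigma_i^2$. For these $cn\le h+(1-\epsilon)cn$, so that $h\ge\epsilon n/(2L)$ and $\log h\sim L$. □

## 3. EXAMPLES

### 3.1. *Variance Components*

Index the observations by a complete $d$-way layout $i=(i_1,\dots,i_d)$, where $d$ is fixed and every side tends to infinity. Let

$$z_i=\sum_{F\subseteq\{1,\dots,d\}}v_F^{1/2}\,W^F(i_F).$$

Here the effects $W^F(i_F)$ are independent standard normal variables, and the $v_F\ge0$ are fixed with sum $1$. Put $v^*=\max_Fv_F$. Then, for each fixed $b>1$,

$$\lambda_b(V)\sim\mathcal R(V)\sim2v^*\log n.\tag{9}$$

The two ends of (1) correspond to the residual variance and the total variance. The true constant is the largest single component. For a common correlation $\rho\ge0$, it is $\max(\rho,1-\rho)$.

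To prove (9), call a set on which $i_F$ is fixed an $F$-cell, and let $n_F$ be its size. The $F$-cells partition the indices. Each cell $T$ has $v_F^{1/2}1_T\in\mathcal E$, so $\Lambda_b\ge2v^*L$ for all $b$.

For the converse, let $u=\sum_Fu^F$ be the orthogonal analysis-of-variance decomposition of $u\in\mathcal E$. The eigenvalue of $V$ on the $F$th interaction space is $\sum_{F'\supseteq F}v_{F'}n_{F'}=\{v_F+o(1)\}n_F$. Hence the squared values of $u^F$, one for each cell, sum to at most $v^*+o(1)$.

Fix $\epsilon>0$ and then a small $\eta>0$. The set $E_F=\{i:|u_i^F|>\eta\}$ consists of boundedly many cells. If $F\ne F'$ and both sets are non-empty, then $\|u\|^2\ge\eta^2(n_F\vee n_{F'})$, so

$$|E_F\cap E_{F'}|=O(n_{F\cup F'})=o(\|u\|^2).$$

Now consider $(bu_i^2-v^*-\epsilon)_+$, which is always at most $b$. It vanishes if $i$ lies in no $E_F$. If $i$ lies in exactly one, it is at most $(b-1-\epsilon')(u_i^F)^2$, where $\epsilon'=(b-1)\wedge\epsilon/4$. For large $n$ its sum over $i$ is therefore at most $(b-1)\|u\|^2$. Thus $\kappa_b(T)\le v^*+\epsilon$ for every $T$, and (9) follows from theorem 1 and (8).

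### 3.2. *Noise Confined to a Subspace*

Let $V=\Pi/\gamma$, where $\Pi$ is an orthogonal projection with constant diagonal $\gamma$. Let $\varrho$ be the largest absolute correlation between distinct co-ordinates. The ellipsoid $\mathcal E$ is a ball in the range of $\Pi$, so

$$|T|\,\kappa_b(T)=\{b\|I_TVI_T\|-(b-1)/\gamma\}_+ .$$

The norm equals $1$ for singletons and is at most $1+\varrho|T|$ in general. Therefore, if $\varrho\to0$,

$$\frac{\lambda_b(V)}{2\log n}=\Big\{1-(b-1)\frac{1-\gamma}{\gamma}\Big\}_++o(1).$$

Here the exchange between bias and the logarithm is linear. The leading term vanishes at $b=1/(1-\gamma)$, which is the noise folding factor of compressed sensing (Arias-Castro and Eldar, 2011).

Centred white noise has $\gamma=1-1/n$. In that case (8) gives $\mathcal R\sim2\log n$, although every $\tau_i$ is $0$.

### 3.3. *Wavelet Coefficients of Stationary Noise*

Let $V$ be the orthogonal wavelet transform of a circulant covariance with eigenvalues $f(\omega)$ at the Fourier frequencies $\omega\in(-\pi,\pi]$. The squared moduli of the Fourier coefficients of the $i$th basis vector form a probability distribution $\pi_i$, and

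$$\sigma_i^2=\int f\,d\pi_i,\qquad\tau_i^{-2}=\int f^{-1}\,d\pi_i.$$

Suppose that a basis vector on a level with $n/N$ coefficients is supported on $O(N)$ points, and that $N\omega$ is uniformly tight under the $\pi_i$. The Haar and Daubechies bases have these properties.

*Short-range dependence.* Let $f$ be fixed, continuous and positive. On a level with $N\asymp\log n$ we have $\tau_i^2/\sigma_i^2\to1$, and this level carries a share of order $1/\log n$ of the variance. Hence $\mathcal R\sim2\log n$. Level-dependent thresholding has the best constant, even if $\overline{\tau^2}/\overline{\sigma^2}$ is small.

*Long-range dependence.* Let $f(\omega)=(|\omega|\vee n^{-1})^{\alpha-1}$ with $0<\alpha<1$. Assume that $\tau_i^2\ge c_0\sigma_i^2$ for a constant $c_0>0$, as in condition (35) of Johnstone and Silverman. Then

$$\limsup_{n\to\infty}\ \mathcal R(V)/(2\log n)<1.$$

Suppose not. By (8), along a subsequence there are disjoint sets of total variance $n^{1-o(1)}$ for which (7) tends uniformly to $0$. Pairwise correlations are bounded away from $\pm1$, so at most one $\rho_i^2$ can be near $1$. Thus one co-ordinate $i$ carries almost all the variance of each set, and we may take $u/\sigma_i=e_i+o(1)$. The levels with $n/N\le n^{\alpha/2}$ have total variance $O(n^{1-\alpha/2})$, so we can choose a set for which $n/N\to\infty$.

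Put $H=V/\sigma_i^2$. Then $\|H^{1/2}e_i-H^{-1/2}u/\sigma_i\|^2\le2-2\rho_i\to0$. Multiplying by the contraction $H^{1/2}(I+H)^{-1}$ gives $(I+H)^{-1}(H-I)e_i\to0$. This says that $f/\sigma_i^2\to1$ in $\pi_i$-probability. By tightness, $\pi_i$ then concentrates on $o(n/N)$ frequencies. Each has mass $O(N/n)$ by the support condition, which is a contradiction.

## 4. THE ORACLE INEQUALITY

### 4.1. *An Inequality for Residuals*

From now on we scale so that $\overline{\sigma^2}=1$. Then $\|V\|\le n$ and $\mu(T)\le n$ for all $T$. For the upper bound we may take $V$ to be invertible. Indeed, we can add independent $N(0,\eta I)$ noise, average the estimator over it, and let $\eta\to0$, since $\Lambda_b$ is continuous in $V$.

**Proposition 1.** Let $b>1$, $\epsilon>0$ and $n\ge n_0(b,\epsilon)$. Let $z\sim N(0,V)$, let $S$ be a random set of indices independent of $z$, and let $\mathcal G$ be any $\sigma$-field. Then $r=z-E(z\mid\mathcal G)$ satisfies

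$$E\{b\|r_S\|^2-(b-1)\|r\|^2\}\le\{\Lambda_b(V)+\epsilon L\}\{1+E\mu(S)\}+\epsilon E\|r\|^2.$$

The proof is in Appendix A. The error of a posterior mean is a residual of this form. The proposition will control it on the kept co-ordinates, and the next lemma controls it on the others.

**Lemma 1.** Let $\theta$ have a finitely supported prior, and let $S$ be a function of $\theta$. Put $X_t=t\theta+V^{1/2}B_t$, where $B$ is an independent standard Brownian motion. For some $t\in[1-L^{-1/2},1]$, the error $d=E(\theta\mid X_t)-\theta$ satisfies

$$E\|d_{S^c}\|^2\le E\|\theta_{S^c}\|^2+2L^{1/2}E\mu(S).$$

*Proof.* Fix $i$ with $P(i\notin S)>0$. Put $p_t=P(i\notin S\mid X_t)$ and $c_t=\operatorname{cov}(1_{i\notin S},\theta\mid X_t)$. Further conditioning on $i\notin S$ moves the posterior mean of $\theta_i$ by $c_{t,i}/p_t$. Therefore

$$E(d_i^21_{i\notin S}\mid X_t)\le E(\theta_i^21_{i\notin S}\mid X_t)+c_{t,i}^2/p_t .$$

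Itô's formula applied to Bayes's formula shows that $p_t$ is a martingale. Its quadratic variation grows at rate $c_t^{\mathrm T}V^{-1}c_t\ge c_{t,i}^2/\sigma_i^2$. The function $\psi(p)=1-p+p\log p$ satisfies $0\le\psi(p)\le1-p$ and $\psi''(p)=1/p$. A second use of Itô's formula gives

$$\int_0^1E(c_{t,i}^2/p_t)\,dt\le2\sigma_i^2E\psi(p_1)\le2\sigma_i^2P(i\in S).$$

Now sum over $i$, and average over $t$ in the stated interval. □

### 4.2. *Proof of the Upper Bound in Theorem 1*

Let $\lambda=\Lambda_b+C_0\epsilon L$, where $C_0$ is a large constant depending only on $b$. Let $w(\theta)$ be the right-hand side of (3). We use the minimax theorem for the loss $\|\hat\theta-\theta\|^2/w(\theta)$: a minimax estimator exists, and its maximum risk is the supremum of the Bayes risks of finitely supported priors (Le Cam, 1986, chapter 2). After reweighting the prior by $1/w$, it suffices to show that every such prior has squared error Bayes risk at most $Ew(\theta)$.

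Take $S=\{i:b\theta_i^2>\lambda\sigma_i^2\}$. Put $\mathcal D=E\|\theta_{S^c}\|^2$ and $\mathcal S=1+E\mu(S)$, so that $Ew(\theta)=b\mathcal D+\lambda\mathcal S$. Choose $t$ by lemma 1 and put $R=E\|d\|^2$. Since $t\le1$, the Bayes risk in the original problem is at most $R$.

With $z=t^{-1/2}V^{1/2}B_t$, we have $t^{1/2}d=z-E(z\mid X_t)$. Also

$$\|d\|^2=b\|d_{S^c}\|^2+\{b\|d_S\|^2-(b-1)\|d\|^2\}.$$

Lemma 1 and proposition 1 therefore give

$$R\le b\mathcal D+\{2bL^{1/2}+t^{-1}(\Lambda_b+\epsilon L)\}\mathcal S+\epsilon R.\tag{10}$$

If $R\le b\mathcal D$ there is nothing to prove. Otherwise use (2), which gives $R\le\mathcal D+3L\mathcal S$ and hence $R\le3bL\mathcal S/(b-1)$. Substituting this in the last term of (10) yields $R\le b\mathcal D+\lambda\mathcal S$ for large $n$. □

## 5. LOWER BOUND ON ESTIMATION RISK

We prove theorem 2 by placing the three-point prior of Donoho and Johnstone (1994) on loading vectors. These vectors may overlap, so we first show that they are nearly orthogonal in a weak sense.

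### 5.1. *The Loading Vectors*

Discard the sets with $\mu(T_k)<1/n$. Their total variance is less than $1$. For the others put $\nu_k=\kappa_b(T_k)\mu(T_k)$, which lies in $[n^{-2},n]$. Let $u_k=V^{1/2}x_k$, with $\|x_k\|=1$, attain the maximum in (4). The eigenvector equation gives

$$u_k=\frac b{b-1}\,\Phi(s_k)I_{T_k}u_k,\qquad\Phi(s)=V(V+sI)^{-1},\qquad s_k=\frac{\nu_k}{b-1}.$$

For any vectors $y_k$,

$$\sum_k\Phi(s_k)y_k=\Phi(s_{\min})\sum_ky_k+\int_{s_{\min}}^{s_{\max}}\Phi'(s)\sum_{k:s_k>s}y_k\,ds .$$

Here $\|\Phi(s)\|\le1$, $\|\Phi'(s)\|\le1/(4s)$ and $s_{\max}/s_{\min}\le n^3$. The vectors $I_{T_k}u_k$ are orthogonal, with squared norms at most $\mu(T_k)$. Consequently, for all real $c_k$,

$$\Big\|\sum_kc_ku_k\Big\|^2\le C(b_0)L^2\sum_kc_k^2\mu(T_k).\tag{11}$$

### 5.2. *Completion of Proof*

Put $\pi=L/h$ and $a^2=(2-\epsilon)\log h$. Let $\theta=a\sum_k\xi_ku_k$, where the $\xi_k$ are independent, take each of the values $\pm1$ with probability $\pi/2$, and are otherwise $0$.

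Given the other $\xi_j$, a sufficient statistic for $\xi_k$ is a variable $Y\sim N(a\xi_k,1)$. Let $\gamma=\epsilon/4$. Jensen's inequality and symmetry give

$$E\{E(\xi_k\mid X)^2\}\le E\{\xi_kE(\xi_k\mid Y)\}\le\pi E\{1\wedge\pi e^{aY-a^2/2}\mid\xi_k=1\}\le\pi^{1+\gamma}e^{\gamma(1+\gamma)a^2/2}.$$

The last expression is at most $\pi n^{-c}$ for some $c=c(\epsilon)>0$. By (11), $E\|E(\theta\mid X)\|^2=o(1)$. The Bayes risk is therefore $a^2\pi\sum_k\|u_k\|^2-o(1)$.

Let $S$ be the union of the $T_k$ with $\xi_k\ne0$. Outside $S$, the vector $\theta$ agrees with $a\sum_k\xi_k(u_k)_{T_k^c}$. Hence the prior mean of the right-hand side of (3) is at most

$$\lambda(1+L)+ba^2\pi\sum_k\|(u_k)_{T_k^c}\|^2.$$

Since $\|u_k\|^2-b\|(u_k)_{T_k^c}\|^2=\nu_k$, inequality (3) forces

$$\lambda(1+L)\ge a^2\pi\sum_k\nu_k-o(1)\ge a^2\kappa L(1-1/h)-o(1).$$

As $a^2\kappa L\ge\epsilon$, it follows that $\lambda\ge\{1-o(1)\}a^2\kappa$. This proves theorem 2, and with it the lower bound in theorem 1. □

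## 6. SOME FURTHER REMARKS

The proof does not supply a practical estimator, and the error term in theorem 1 may decay very slowly. Both matters remain open, as does the case of unknown $V$.

The upper bound requires $b$ to be fixed. We therefore do not determine $\mathcal R(V)$ for every covariance. For instance, the two ends of (8) differ in Section 3.2 when $1-\gamma=L^{-1/2}$ and $\varrho L\to0$.

Several tools are borrowed. The random approximation in lemma 2 is Maurey's empirical method (Pisier, 1981). The use of a few indices to specify a larger set follows the container method of Balogh *et al.* (2015) and Saxton and Thomason (2015). Clustering by random pivots is taken from Ailon *et al.* (2008). Lemma 1 adapts the device of perturbing an observation to reduce posterior covariances (Montanari, 2008; Eldan, 2020). The plan of separating first scales and then locations resembles the profile decomposition of Gérard (1998).

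## APPENDIX A: PROOF OF PROPOSITION 1

We split $S$ into parts, each of which interacts with only one band of eigenvalues of $V$. Each part is then split into nearly orthogonal clusters, and (5) is applied to each cluster.

### A.1. *Constants, Bands and Containers*

It suffices to prove the proposition with $C\epsilon$ in place of $\epsilon$, when $1/\epsilon$ is an integer greater than $1$. Constants $C$ depend only on $b$. Constants implied by $O(\cdot)$ may also depend on $\epsilon$. We always take $n$ large in terms of $b$ and $\epsilon$ alone.

Choose an even integer $g$ with $2^{-g/8}\le\epsilon$, and put

$$p=2g/\epsilon,\qquad K=2^p,\qquad q=p/\epsilon,\qquad\delta=\epsilon^2/q,\qquad M=2^{4\lceil\sqrt L\rceil}.$$

Thus $M$ grows faster than any power of $L$ and more slowly than any power of $n$.

Let $\mathbb D$ be the set of powers of $2$ in $[n^{-3},n^3]$. For $t\in\mathbb D$, let $Q_t^-$, $Q_t$ and $Q_t^+$ be the spectral projections of $V$ for $(0,t)$, $[t,Kt)$ and $[Kt,\infty)$. The band $[t,Kt)$ is the union of $q$ intervals $[2^{l\epsilon},2^{(l+1)\epsilon})$ with $l$ an integer. Let $\mathcal P_t$ be the collection of their spectral projections.

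Write $y\prec A$ if $|y_i|\le\sigma_i1_{i\in A}$ for all $i$. For a matrix $B$, put $B_A=I_ABI_A$ and let $\|B\|_F$ be the Frobenius norm. Sets of ordered pairs or triples are measured by products of $\mu$.

We fix a list $\mathcal B$ of $O(L)$ symmetric matrices and a list $\mathcal U$ of $O(nL)$ sets. The first list contains the $Q_t$ and the second contains the singletons. Their other members are specified in the proof of lemma 5 and depend only on $V$ and $\epsilon$. The constants in lemmas 2–4 do not depend on that specification.

An *atom* is a vector $\pm sBe_j/\sigma_j$ with $s\in\mathbb D$ and $B\in\mathcal B$. A *container of length* $m\ge1$ is a set $\{i:|v_i|\ge\sigma_i\}$, where $v$ is a sum of $m$ atoms. Members of $\mathcal U$ also count as containers of length $1$. There are at most $n^{2m}$ containers of length $m$.

Call $A$ *$s$-rigid* if, for every $m$ and every container $G$ of length $m$,

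$$\mu(A\cap G)\le sm+\mu(G)/M.\tag{12}$$

This property is preserved by shrinking $A$ or increasing $s$.

### A.2. *Quadratic Forms on Rigid Sets*

**Lemma 2.** Let $A$ be $s$-rigid, let $B\in\mathcal B$, and let $s'\in\mathbb D$ with $s'\le n^2$. Suppose that $\|B\|^2\le L$ and $s'\|Be_j\|^2\le L\mu_j$ for all $j$. Then, for $y\prec A$,

$$|y^{\mathrm T}By|\le\{\|B_A\|(s/s')^{1/2}+L^{-4}\}\mu(A)+\{s'\mu(A)\}^{1/2}\|B_A\|_F .$$

*Proof.* Let $N_j$ be independent Poisson variables with means $|y_j|\sigma_j/s'$. Put $\hat y_j=\operatorname{sgn}(y_j)s'N_j/\sigma_j$. Then $E\hat y=y$ and $\operatorname{var}(\hat y_j)\le s'1_{j\in A}$.

The vector $v=M^{1/4}B\hat y$ is a sum of atoms, whose expected number is at most $\mu(A)/s'$. Let $G=\{i:|v_i|\ge\sigma_i\}$, which is empty if there are no atoms. Then

$$E\mu(G)\le E\|v\|^2\le2LM^{1/2}\mu(A).$$

By (12), $E\mu(A\cap G)\le(s/s'+2LM^{-1/2})\mu(A)$. Now write

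$$y^{\mathrm T}By=y_G^{\mathrm T}By+y_{G^c}^{\mathrm T}B\hat y+y_{G^c}^{\mathrm T}B(y-\hat y).$$

The three terms are bounded in modulus by

$$\|B_A\|\{\mu(A\cap G)\mu(A)\}^{1/2},\qquad M^{-1/4}\mu(A),\qquad\mu(A)^{1/2}\|B_A(y-\hat y)\|$$

respectively. Take expectations, using $E\|B_A(y-\hat y)\|^2\le s'\|B_A\|_F^2$. □

For a given $t$, let $[\phi]$ denote the matrix with entries $\phi(i,j)\sigma_i\sigma_j/t$. If $\phi$ is symmetric, the Schur test with weights $\sigma_i$ gives

$$\|[\phi]\|\le\max_i\ t^{-1}\sum_j|\phi(i,j)|\mu_j.\tag{13}$$

**Lemma 3.** For constants $D,\eta>0$ there is $\gamma(D,\eta)\in(0,1)$, depending otherwise only on $K$, such that the following holds for large $n$. Let $t\in\mathbb D$ with $t\le n$, and let $A$ be $Kt$-rigid. Suppose that $[\phi]\in\mathcal B$, that $0\le\phi\le\gamma(D,\eta)$, and that $\sum_j\phi(i,j)\mu_j\le Dt$ for all $i$. Then

$$\sum_{i,j\in A}\phi(i,j)\mu_i\mu_j\le\eta t\mu(A).$$

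*Proof.* If $\phi\le\gamma$, then $B=[\phi]$ satisfies $\|B\|\le D$ and $\|Be_j\|^2\le\gamma D\mu_j/t$. Apply lemma 2 with $y_i=\sigma_i1_{i\in A}$ and $s'=K_1t$, where $K_1$ is a power of $2$. The sum is at most

$$\{D(K/K_1)^{1/2}+L^{-4}+(K_1\gamma D)^{1/2}\}\,t\mu(A).$$

Choose first $K_1$ large and then $\gamma$ small. □

### A.3. *Separating the Scales*

**Lemma 4.** There is a convex function $\Gamma\ge0$, with $E\Gamma(z)\le1$, that has the following property. Let $S$ be any set whose members all satisfy $\mu_i\ge n^{-2}$. Then there are disjoint $Kt$-rigid sets $A_t\subseteq S$, indexed by values $t\in\mathbb D$, $t\le n$, from a geometric progression with ratio $K$, such that

(a) $\mu(S\setminus\bigcup_tA_t)\le\epsilon\mu(S)$;

(b) $\|\sum_tQ_t^+y^t\|^2\le C\epsilon^2\mu(S)$ whenever $y^t\prec A_t$ for all $t$;

(c) $\sum_t\|(Q_t^-x)_{A_t}\|^2\le C\epsilon^2L\mu(S)+2\Gamma(x)$ for all $x\in\mathbb R^n$.

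*Proof.* Every set is $s$-rigid for $s\ge n$. Let $s$ decrease through the powers of $2$. At each value, as long as the remaining part $A$ of $S$ violates (12), remove the *piece* $A\cap G$ for a violating container $G$. Singletons are containers, so nothing remains after the first stage with $s<n^{-2}/2$. Let $S_s$ be the union of the pieces removed at stage $s$. Then $\bigcup_{s'\le s}S_{s'}$ is $2s$-rigid.

For $t$ in a progression $2^jK^{\mathbb Z}$, put

$$A_t=\bigcup\{S_s:2^gt\le s<2^{-g}Kt\}.$$

Each $s$ is omitted for a fraction $2g/p=\epsilon$ of the choices $j=0,\dots,p-1$. Some choice therefore gives (a). The set $A_t$ is $2^{-g}Kt$-rigid, and is empty unless $n^{-3}\le t\le n$.

For (b), write $Q_t^+=\sum_{a\ge1}Q_{K^at}$. Only terms with $K^at\le n$ are non-zero, and there are at most $6L$ of them. For $t'=K^at$ we have $Q_{t'}\preceq V/t'$, so $\|Q_{t'}e_j\|^2\le\mu_j/t'$. Lemma 2, with $s=2^{-g}Kt$ and $s'=(st')^{1/2}$, gives

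$$\|Q_{K^at}y^t\|^2\le\{2^{1-g/4}K^{-(a-1)/4}+L^{-4}\}\mu(A_t).$$

For fixed $a$ these vectors are orthogonal as $t$ varies. Sum the squared norms over $t$, and then use the triangle inequality over $a$. This proves (b).

For (c), let $G$ be a container of length $m$ and let $t\in\mathbb D$. Define convex functions by

$$f_{G,t}(x)=\Big[\sum_{i\in G}\{|(Q_t^-x)_i|-\epsilon L^{1/2}\sigma_i\}_+^2\Big]^{1/2},$$

$$\Gamma(x)=\sum_{m,G,t}\{f_{G,t}(x)^2-\mu(G)/M-24tmL\}_+ .$$

Since $\operatorname{var}\{(Q_t^-z)_i\}\le\mu_i$, we have

$$Ef_{G,t}(z)^2\le n^{-\epsilon^2/2}\mu(G)\le\mu(G)/(2M).$$

Also, $f=f_{G,t}(z)$ is a $t^{1/2}$-Lipschitz function of the standard normal vector $V^{-1/2}z$. Gaussian concentration (Ledoux, 2001) gives $P(f-Ef>x)\le e^{-x^2/2t}$. Because $f^2\le2(Ef)^2+2(f-Ef)_+^2$, the corresponding term of $\Gamma(z)$ has mean at most $4tn^{-6m}$. Hence $E\Gamma(z)\le\sum_m8n^{3-4m}\le1$.

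A piece $J\subseteq A_t$ with container $G$ satisfies $\mu(J)>2^gtm+\mu(G)/M$. So $\|(Q_t^-x)_J\|^2$ is at most

$$2\epsilon^2L\mu(J)+2(1+24\cdot2^{-g}L)\mu(J)$$

plus twice the corresponding term of $\Gamma(x)$. No container is used twice, so summing over the pieces proves (c). □

### A.4. *Separating the Clusters*

**Lemma 5.** There is a constant $D=D(\epsilon)$ with the following property. For each $t\in\mathbb D$ with $t\le n$, there is a symmetric relation on the indices, depending only on $V$, $t$ and $\epsilon$, whose neighbourhoods satisfy $\mu\{U(k)\}\le Dt$. Given a $Kt$-rigid set $A$, we can randomly choose *pivots* $k\in A$, disjoint sets $T_k\subseteq A\cap U(k)$ indexed by the pivots, and a number $\Delta\ge0$, such that

(a) $k$ is a pivot with probability at most $\mu_k/(\delta t)$, and $\mu(T_k)\le2Kt$;

(b) $E\Delta\le7\delta\mu(A)$ and, for all $P\in\mathcal P_t$ and all $y\prec A$,

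$$\|Py\|^2\le\sum_k\|Py_{T_k}\|^2+\Delta.$$

*Proof. Step 1: the relations.* Write $P=[\phi_P]$ for $P\in\mathcal P_t$. Since $P^2=P\preceq V/t$, we have $|\phi_P|\le1$ and $\sum_j\phi_P(i,j)^2\mu_j\le t$. Choose a power of $2$, say $K'$, with $(1+2K)(K/K')^{1/2}\le\delta/3$. Put

$$\gamma_0=\gamma\{1,\delta^2/(9K')\}\wedge\frac{\delta}{2K}.$$

Write $i\sim_1j$ if $|\phi_P(i,j)|>\gamma_0$ for some $P\in\mathcal P_t$. The neighbourhoods of this relation satisfy $\mu\{U_1(i)\}\le D_1t$, where $D_1=q/\gamma_0^2$.

Given a relation $\sim_a$ with $\mu\{U_a(i)\}\le D_at$, put

$$\phi_a(i,j)=\mu\{U_a(i)\cap U_a(j)\}/t,\qquad\gamma_a=\gamma(D_a^2,\delta^2).$$

Then $\sum_j\phi_a(i,j)\mu_j\le D_a^2t$. Write $i\sim_{a+1}j$ if $i\sim_aj$ or $\phi_a(i,j)>\gamma_a$. We may take $D_{a+1}=D_a+D_a^2/\gamma_a$. Continue up to $a^*+1$, where $a^*=\lceil4K^2/\delta^2\rceil$, and put $U=U_{a^*+1}$ and $D=D_{a^*+1}$. These relations are symmetric but need not be reflexive.

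Include all the sets $U_a(i)$ in $\mathcal U$. Include in $\mathcal B$ the matrices

$$P^\circ=[\phi_P1_{|\phi_P|\le\gamma_0}],\qquad[\phi_P^21_{|\phi_P|\le\gamma_0}],\qquad[\phi_a1_{\phi_a\le\gamma_a}].$$

This completes the specification of the lists. Rigidity now gives a bound that does not grow with $a$:

$$\mu\{A\cap U_a(i)\}\le Kt+Dt/M\le2Kt.\tag{14}$$

*Step 2: small entries do not accumulate.* By (13), $\|P^\circ\|\le1+1/\gamma_0$. By (13) and (14), $\|P_A^\circ\|\le1+2K$. Lemma 3, applied to $\phi_P^21_{|\phi_P|\le\gamma_0}$, gives $K't\|P_A^\circ\|_F^2\le\delta^2\mu(A)/9$. Lemma 2 with $s'=K't$ now yields

$$|y^{\mathrm T}P^\circ y|\le\delta\mu(A)\qquad\text{for all }y\prec A.\tag{15}$$

*Step 3: one relation is nearly transitive.* The measure of $\{(j,k)\in A^2:j\sim_ak\}$ increases with $a$, and is at most $2Kt\mu(A)$ by (14). Fix $a\le a^*$ for which its next increment is at most $2Kt\mu(A)/a^*$.

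Call $(i,j,k)\in A^3$ *open* if $i\sim_aj$ and $i\sim_ak$ but $j\not\sim_ak$. By (14), the open triples with $j\sim_{a+1}k$ have measure at most $4K^2t^2\mu(A)/a^*\le\delta^2t^2\mu(A)$. For the other open triples $\phi_a(j,k)\le\gamma_a$, so lemma 3 gives the same bound. The open triples thus have total measure at most $2\delta^2t^2\mu(A)$.

*Step 4: the clusters.* Make each $k\in A$ a pivot independently, with probability $1-\exp\{-\mu_k/(\delta t)\}$. Assign $i\in A$ to $T_k$ for the smallest pivot $k\sim_ai$, if there is one. Part (a) follows from (14).

Call $(i,j)\in A^2$ *lost* if $i\sim_aj$ but no $T_k$ contains both. For a lost pair, either no pivot is related to $i$, or some pivot is related to exactly one of $i$ and $j$. With $d_i=\mu\{A\cap U_a(i)\}$, the expected measure of the lost pairs is therefore at most

$$\sum_{i\in A}\mu_id_ie^{-d_i/\delta t}+\frac{2\cdot2\delta^2t^2\mu(A)}{\delta t}\le5\delta t\mu(A).$$

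Finally, $\|Py\|^2-\sum_k\|Py_{T_k}\|^2$ is the sum of $y_iP_{ij}y_j$ over pairs that share no cluster. By (15), the entries of $P^\circ$ contribute at most

$$\delta\mu(A)+\gamma_0t^{-1}\sum_k\mu(T_k)^2\le2\delta\mu(A).$$

The remaining entries occur only at lost pairs, where $|y_iP_{ij}y_j|\le\mu_i\mu_j/t$. Take $\Delta=2\delta\mu(A)+t^{-1}\mu(\text{lost pairs})$. □

### A.5. *Completion of Proof*

Put $\zeta=E(z\mid\mathcal G)$ and $\mathcal S=1+E\mu(S)$. By Jensen's inequality and the symmetry of $z$, every non-negative convex function $f$ satisfies

$$Ef(-\zeta)\le Ef(z),\qquad Ef(r/2)\le Ef(z).\tag{16}$$

Remove from $S$ the indices with $\mu_i<n^{-2}$. Apply lemma 4 to the rest, and lemma 5 to each $A_t$, using fresh randomness for the pivots. All the resulting sets are independent of $z$. A pivot belongs to only one $A_t$, and in a sum over pivots $t$ denotes that scale.

#### A.5.1. *Trimming the clusters*

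For $\kappa\in\{0,\epsilon,\dots,1+\epsilon\}$, let $H_\kappa$ be the union of a maximal disjoint family of sets with $\kappa_b(T)\ge\kappa$. Put $n_\kappa=1\vee\mu(H_\kappa)$. Then $n_0=n$, the set $H_{1+\epsilon}$ is empty, and

$$2\kappa\log n_\kappa\le\Lambda_b.\tag{17}$$

By maximality, a non-empty set that misses $H_\kappa$ has $\kappa_b(T)<\kappa$.

For each scale $t$ and each index $k$, let $\kappa(k)$ be the largest grid value with $\mu\{U(k)\cap H_\kappa\}>\epsilon\delta t$. Put $\kappa(k)=0$ if there is none. This value is not random. Symmetry of the relation gives $\sum_k\mu_k\mu\{U(k)\cap H_\kappa\}\le Dt\mu(H_\kappa)$. Together with $n_0=n$, this shows that at each scale

$$\mu\{k:\kappa(k)=\kappa\}=O(n_\kappa).\tag{18}$$

For each pivot put $T_k'=T_k\setminus H_{\kappa(k)+\epsilon}$. This removes measure at most $\epsilon\delta t$ per pivot, and so expected measure at most $\epsilon E\mu(S)$ in all. We omit pivots for which $T_k'$ is empty. The others satisfy $\kappa_b(T_k')\le\kappa(k)+\epsilon$.

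#### A.5.2. *Reduction to a sum over clusters*

Let $S_0$ consist of the indices of $S$ that were removed for their small variance, omitted in lemma 4, or trimmed. Then $E\mu(S_0)\le2\epsilon\mathcal S$. Let $\bar r$ be obtained by clipping each $r_i$ at $\pm4L^{1/2}\sigma_i$. By (16), $E\|r-\bar r\|^2\le4/n$. Hence $E\|r_{S_0}\|^2\le C\epsilon L\mathcal S$.

Put $y=\bar r_{S\setminus S_0}$, so that

$$\|r_{S\setminus S_0}\|^2\le2\langle y,r\rangle-\|y\|^2+\|r-\bar r\|^2.$$

Let $y^t$, $y^{(k)}$ and $y^{t,0}$ be the restrictions of $y$ to $A_t$, to $T_k'$, and to the indices of $A_t$ that were assigned to no cluster. Then

$$\langle y,r\rangle-\sum_k\langle Q_ty^{(k)},r\rangle=\sum_t\langle y^t,Q_t^-r\rangle+\Big\langle\sum_tQ_t^+y^t,r\Big\rangle+\Big\langle\sum_tQ_ty^{t,0},r\Big\rangle.$$

Each of

$$\sum_t\|(Q_t^-r)_{A_t}\|^2,\qquad\Big\|\sum_tQ_t^+y^t\Big\|^2,\qquad\Big\|\sum_tQ_ty^{t,0}\Big\|^2$$

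has mean at most $C\epsilon^2L\mathcal S$. For the first, use lemma 4(c) with $x=r/2$, and (16). For the second, use lemma 4(b). The third is at most $16Lq\sum_t\Delta_t$ by lemma 5(b), and $q\delta=\epsilon^2$. Since $\|y\|^2\le16L\mu(S)$, the Cauchy–Schwarz inequality gives

$$bE\|r_S\|^2\le E\sum_k\{2b\langle Q_ty^{(k)},r\rangle-b\|y^{(k)}\|^2\}+C\epsilon(L\mathcal S+E\|r\|^2).\tag{19}$$

#### A.5.3. *Applying the inequality for one cluster*

Let $\tilde V$ be obtained from $V$ by raising each eigenvalue in $[2^{l\epsilon},2^{(l+1)\epsilon})$ to the upper end point. Then $V\preceq\tilde V\preceq(1+\epsilon)V$. Define

$$\nu_k=(1+\epsilon)\{\kappa(k)+\epsilon\}\mu(T_k'),\qquad\Omega_k=(b-1)I+\nu_k\tilde V^{-1},$$

$$u_k=b\,\Omega_k^{-1}Q_ty^{(k)},\qquad w_k=\tilde V^{-1}u_k .$$

By (5), $bI_{T_k'}\preceq\Omega_k$. This is equivalent to $bI_{T_k'}\Omega_k^{-1}I_{T_k'}\preceq I$. Since $Q_t$ commutes with $\Omega_k$,

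$$(b-1)\|u_k\|^2+\nu_kw_k^{\mathrm T}Vw_k\le u_k^{\mathrm T}\Omega_ku_k\le b\|y^{(k)}\|^2.$$

Also $bQ_ty^{(k)}=(b-1)u_k+\nu_kw_k$. The $k$th summand in (19) is therefore at most

$$(b-1)\{2\langle u_k,r\rangle-\|u_k\|^2\}+\nu_k\{2\langle w_k,r\rangle-w_k^{\mathrm T}Vw_k\}.\tag{20}$$

We can write $u_k=\sum_{P\in\mathcal P_t}c_{kP}Py^{(k)}$, with $0\le c_{kP}\le\beta=b/(b-1)$. For each $t$ and $P$, apply lemma 5(b) to $\sum_{k\in A_t}c_{kP}y^{(k)}/(4\beta L^{1/2})$. Summing over the mutually orthogonal projections $P$ gives

$$\Big\|\sum_ku_k\Big\|^2\le\sum_k\|u_k\|^2+16\beta^2Lq\sum_t\Delta_t.$$

Since $2\langle\sum_ku_k,r\rangle\le\|\sum_ku_k\|^2+\|r\|^2$, it follows that

$$E\sum_k\{2\langle u_k,r\rangle-\|u_k\|^2\}\le E\|r\|^2+C\epsilon L\mathcal S.\tag{21}$$

#### A.5.4. *The logarithmic term*

For every scale $t$ and index $k$, define the non-random compact convex set

$$\mathcal W_{t,k}=\Big\{4\beta L^{1/2}t^{-1}\sum_{P\in\mathcal P_t}Px^P:\ x^P\prec U(k)\text{ for all }P\Big\}.$$

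It contains $0$, and it contains $w_k$ when $k$ is a pivot at scale $t$. Define the non-negative convex functions

$$h_{t,k}(x)=\max_{w\in\mathcal W_{t,k}}\langle w,x\rangle,\qquad F_{t,k}(x)=\max_{w\in\mathcal W_{t,k}}\{2\langle w,x\rangle-w^{\mathrm T}Vw\}.$$

Since $E|(Pz)_i|\le\sigma_i$ and $\mu\{U(k)\}\le Dt$,

$$EF_{t,k}(z)\le2Eh_{t,k}(z)\le8\beta qDL^{1/2}.\tag{22}$$

Let $\Pi(\xi)$ be the point of $V^{1/2}\mathcal W_{t,k}$ nearest to $\xi$. The function $\xi\mapsto F_{t,k}(V^{1/2}\xi)$ has gradient $2\Pi(\xi)$, and is at least $\|\Pi(\xi)\|^2$. Its square root is therefore $1$-Lipschitz. By (22) and Gaussian concentration,

$$F_{t,k}(z)\le(1+\epsilon/8)Y^2+O(L^{1/2}),$$

where $Y\ge0$ and $P(Y>x)\le e^{-x^2/2}$. Consider the convex function

$$\Xi_{t,k}(x)=\{F_{t,k}(x)-2\log n_{\kappa(k)}-\epsilon L\}_+ .$$

Integrating the tail bound, and using $n_\kappa\le n$, gives

$$E\,\Xi_{t,k}(z)\le n^{-\epsilon/4}/n_{\kappa(k)}.\tag{23}$$

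Since $r=z-\zeta$, the second term of (20) is at most

$$\nu_kF_{t,k}(r)\le\nu_k\{2\log n_{\kappa(k)}+\epsilon L\}+2\nu_kh_{t,k}(z)+\nu_k\Xi_{t,k}(-\zeta).$$

We sum each of these three terms over the pivots.

By (17), the first sum is at most $(\Lambda_b+C\epsilon L)\mu(S)$.

The pivots and the $\nu_k$ are independent of $z$, and $\sum_k\nu_k\le4\mu(S)$. By (22), the second sum has mean $O(L^{1/2})E\mu(S)$.

For the third sum, note that $\nu_k\le8Kt$. Given $S$ and $\zeta$, the index $k$ is a pivot at scale $t$ with probability at most $\mu_k/(\delta t)$. By (16), (18) and (23), the mean of this sum is at most

$$\frac{8K}{\delta}\sum_t\sum_{k=1}^n\mu_k\,E\,\Xi_{t,k}(z)=O(Ln^{-\epsilon/4}).$$

Combining these bounds with (19)–(21), we obtain

$$bE\|r_S\|^2\le(b-1)E\|r\|^2+(\Lambda_b+C\epsilon L)\mathcal S+C\epsilon E\|r\|^2.$$

This proves proposition 1 and completes the proof of theorem 1. □
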